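# So Who Probably Won? Near-Optimal Max Discovery in Linear Time from Votes Scheduled in Advance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A crowdsourcing system holds noisy pairwise votes on $n$ objects and must name the best one. Finding the most probable winner is NP-Hard, and it has been suggested that approaching its accuracy must also be expensive. We show that linear time suffices when the compared pairs are fixed in advance, the ranking is uniformly random, and each vote is independently correct with a known probability $p\in(1/2,1)$. For every such schedule of votes, we name the maximum with probability within an additive $\varepsilon$ of optimal. If the comparison graph is regular or uniformly sampled, at any density, we also approximate the whole posterior distribution of the maximum. If every object has been compared with a constant fraction of the others, we also choose a batch of further votes that is within $\varepsilon$ of optimal, for any budget. The constants in the running times are very large, and depend only on $\varepsilon$, $p$ and, in the last result, that fraction.

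## 1. INTRODUCTION

Suppose that a database must pick the best of many photographs, and asks workers to compare them in pairs. Workers make mistakes, and the evidence may be uneven. Some photographs meet thousands of opponents and others meet two. Some pairs receive one vote and others a hundred.

Guo, Parameswaran and Garcia-Molina [6] posed two problems for this setting. The *Judgment Problem* is to name the maximum from the votes in hand. The *Next Votes Problem* is to spend a budget on one further batch of votes. They gave an optimal Maximum Likelihood (ML) rule for each, proved both rules NP-Hard to compute, and tested several heuristics. The heuristics fell short of ML, and the authors expected that closing the gap would carry a high computational cost.

Their hardness proofs, however, choose the outcomes of the votes adversarially, while their experiments draw the outcomes from the noise model. This leaves a basic question open. When the votes follow the model, can an efficient algorithm be nearly as accurate as ML, however the votes are spread over the pairs?

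The question is about exact probabilities. In a round-robin tournament, for example, only one vote separates the two best objects, so the optimal success probability stays bounded away from 1. A ranking with small overall error, or a guarantee up to a constant factor, does not determine how often we name the winner.

Our contributions are the following. All of them assume a uniformly random ranking, a known accuracy $p\in(1/2,1)$, and initial pairs chosen independently of the ranking and the outcomes.

- For every schedule of votes, we solve the Judgment Problem within an additive $\varepsilon$ of ML in linear time (Theorem 1). Degrees, connectivity and repetitions are unrestricted.
- We approximate the ML probabilities themselves on all objects whose degree is not far below the root-mean-square degree (Theorem 2). For regular or uniformly sampled schedules this gives the whole posterior of the maximum.
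- When every object has been compared with a constant fraction of the others, we solve the Next Votes Problem within an additive $\varepsilon$, for every budget, in linear time (Theorem 3).

These are complexity results. The constants are far too large for practical use.

## 2. JUDGMENT PROBLEM

### 2.1 Problem Setup

**Objects and Votes:** Let $O$ be a set of $n$ objects. A *design* fixes the number of votes on each pair, with $m$ votes in total. Let $G$ be the simple graph of pairs that receive a vote, and let $d_v$ be the degree of $v$ in $G$. The ranking $\pi$ is uniformly random, and $M$ is its top object. Each vote is independently correct with probability $p$. Put $q=1-p$ and $\gamma=p-q$.

We write $W$ for the outcomes and regard the votes on a pair as a sequence. If only counts are supplied, we put the votes in random order.

**Positions:** As in [3], we generate $\pi$ from independent uniform positions $x_v\in[0,1]$. Smaller is better. Let $P_{v,t}$ and $E_{v,t}$ denote probability and expectation given $x_v=t$. The votes have the same law under $P_{v,0}$ as they have given $M=v$.

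**Conventions:** A *constant* may depend on $p$ and on the accuracy parameters, but not on $n$ or the design. Arithmetic and random draws take unit time. Logarithms are natural.

**LEMMA 1. (Sliding)** *Moving $x_v$ from $t$ to $t'$ changes the law of the votes by at most $d_v|t-t'|$ in total variation. This also holds given the position of one neighbor $u$, if the votes on $uv$ are omitted. For any event $F$ determined by the votes and independent coins,*
$$P(F\mid M=v)\le 2\sqrt{(d_v+1)P(F)}. \tag{1}$$

PROOF. We can keep the same votes unless a neighbor lies between $t$ and $t'$. Averaging over $t\in[0,s]$ therefore gives $P_{v,0}(F)\le d_vs+P(F)/s$. Take $s=\sqrt{P(F)/(d_v+1)}$. □

### 2.2 Maximum Likelihood

Let $\nu_v=P(M=v\mid W)$. The ML rule of [6] returns $\arg\max_v\nu_v$. Its success probability, $\mathrm{OPT}=E\max_v\nu_v$, is the best possible.

**THEOREM 1. (Judgment)** *For every $p\in(1/2,1)$ and $\varepsilon>0$ there is a randomized algorithm that, on every design, runs in time $O_{\varepsilon,p}(n+m)$ and returns $M$ with probability at least $\mathrm{OPT}-\varepsilon$.*

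Define $D$ by $D^2=\frac1n\sum_v(d_v+1)^2$, so that $1\le D\le n$. Call $v$ *$\varepsilon$-covered* if $d_v+1\ge\varepsilon D$.

**THEOREM 2. (Probability Computation)** *For every $p\in(1/2,1)$ and $\varepsilon\in(0,1/4]$ there is a randomized algorithm that, on every design, runs in time $O_{\varepsilon,p}(n+m)$ and returns $\hat\nu\ge0$ with $\sum_v\hat\nu_v\le1$ and*
$$E\sum_{v\ \varepsilon\text{-covered}}|\hat\nu_v-\nu_v|\le\varepsilon .$$
*The entries of $\hat\nu$ at other objects are zero.*

PROOF OF THEOREM 1 FROM THEOREM 2. Return the covered object with the largest $\hat\nu_v$. Let $v^*$ be the ML choice. The outcomes on which $v^*$ is covered cost us at most $\varepsilon$. By (1) and Cauchy–Schwarz,
$$P(v^*=M,\ v^*\text{ not covered})\le\frac2n\sum_v\sqrt{\varepsilon D\,P(v^*=v)}\le2\sqrt\varepsilon .$$
Now rescale $\varepsilon$. □

**COROLLARY 1.** *If $G$ is regular, then $E\|\hat\nu-\nu\|_1\le\varepsilon$. If the design consists of any fixed number of pairs sampled uniformly with replacement, as in the experiments of [6], then $E\|\hat\nu-\nu\|_1=O(\sqrt\varepsilon)$.*

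PROOF. In a regular graph every object is covered. In the sampled design let $\bar d=Ed_v$. Edge indicators are negatively correlated, so $\operatorname{Var}d_v\le\bar d$ and $ED^2\le2(\bar d+1)^2$.

If $v$ is not covered, then $D>(\bar d+1)/\sqrt\varepsilon$ or $d_v+1<\sqrt\varepsilon(\bar d+1)$. The first event has probability at most $2\varepsilon$. The second requires $\bar d+1>1/\sqrt\varepsilon$, and by Chebyshev's inequality has probability at most $4\sqrt\varepsilon$. Thus $M$ is uncovered with probability $O(\sqrt\varepsilon)$. □

**Plan of the Proof:** Let $g_v$ be the log-ratio between the exact posterior of $v$ and its posterior given only nearby evidence. With $v$ at the top, the mean of $g_v$ measures the information lost, and is nonnegative. With $v$ at a random position, the mean is nonpositive by Jensen's inequality.

Now slide $v$ down from the top. The mean changes only when $v$ passes a neighbor $u$, and this change nearly cancels the change in $g_u$ when $u$ passes $v$. So little information can have been lost.

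When degrees are large, there are too many crossings, and "nearby" may mean the whole graph. We therefore slide only through a short window at the top, and build a sieve that locates this window from the votes.

### 2.3 Reducing the Design

**Repeated Votes:** We first show that a constant number of votes per pair is enough.

**LEMMA 2.** *For every $\theta>0$ there is a constant $B$ with the following property. If each edge of a graph on $O$ receives $B$ votes, the true orientation $S$ of its edges satisfies $H(S\mid\text{votes})\le\theta n$.*

PROOF. Reveal each vote independently with probability $z$. Let $ny(z)$ be the conditional entropy of $S$. Guess each edge's more probable direction, and let $e(z)$ be the expected number of wrong guesses.

The quantity $-ny'(z)$ is the sum, over votes, of the mutual information between that vote and $S$ given the other revealed votes. Encode the direction of its edge as a bit. By Pinsker's inequality, the term is at least $2\gamma^2$ times the mean conditional variance of this bit. That is at least $\gamma^2$ times the probability of guessing the bit wrongly. Hence $-ny'\ge\gamma^2Be$.

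An acyclic orientation is determined by its outdegrees, since two distinct orientations with equal outdegrees differ on a directed cycle. Let $Z_v$ be the true outdegree of $v$ minus the guessed one. Then $ny\le\sum_vH(Z_v)$ and $\sum_vE|Z_v|\le2e$.

The geometric distribution maximizes entropy for a given mean. So an integer variable with $E|Z|=s$ has
$$H(Z)\le\log(1+s)+s\log(1+1/s)+\min(1,s)\log2\le5\log(1+\sqrt s).$$
By concavity, $2e/n\ge(e^{y/5}-1)^2$. If $y(1)>\theta$, integrating over $z\in[0,1]$ gives
$$\frac{\gamma^2B}{2}\le\int_\theta^\infty\frac{dy}{(\exp(y/5)-1)^2}.$$
The integral is finite, so this fails for large $B$. □

Let $Y$ consist of the first $B$ votes on each pair, or all of them if there are fewer.

**LEMMA 3. (Capping)** *For every $\zeta>0$ there is a constant $B$ such that, on every design, $E\|P(M=\cdot\mid W)-P(M=\cdot\mid Y)\|_1\le\zeta$.*

PROOF. Let $Z$ be $W$ or $Y$. Let $h_j(Z)$ be the conditional entropy of the best member of a uniformly random $j$-set, given the set and the votes of $Z$ inside it.

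Once the top $n-j$ objects are known in order, the votes touching them say nothing about the order of the rest. Hence $H(\pi\mid Z)=\sum_jh_j(Z)$. We also have
$$h_n(Z)-\log(n/j)\le h_j(Z)\le h_n(Z).$$
For the right inequality, reveal the set of the top $j$ objects. For the left, note that $\log j-h_j(Z)$ is the divergence of $P_{v,0}$ from $P$ on the votes inside the set, averaged over the set and its members $v$. Including the remaining votes can only increase this divergence, and gives $\log n-h_n(Z)$.

Apply Lemma 2, with $\theta<1$, to the pairs having more than $B$ votes. The discarded votes depend on $\pi$ only through $S$, so
$$\sum_j\big(h_j(Y)-h_j(W)\big)=I(\pi;W\mid Y)\le H(S\mid Y)\le\theta n.$$
The summands are nonnegative. One with $j\ge(1-\sqrt\theta)n$ is therefore at most $\sqrt\theta$. It follows that
$$I(M;W\mid Y)=h_n(Y)-h_n(W)\le\sqrt\theta-\log(1-\sqrt\theta).$$
Take $\theta$ small and apply Pinsker's inequality. □

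**Uneven Degrees:** Next we find a set of objects whose degrees are comparable.

**LEMMA 4. (Core)** *Let $0<\alpha\le1/2$. There is a constant $\Lambda=\Lambda(\alpha)$ such that, in time $O((n+m)/\alpha)$, we can find $V\subseteq O$ and numbers $k,\Delta$ with $k\le\alpha D$ and $D\le\Delta\le\Lambda k$, satisfying:*

*(a) each $v\in V$ has $d_v\le\Delta$ and at least $\lfloor k\rfloor$ neighbors in $V$;*

*(b) at most $3\alpha nk$ edges have an endpoint outside $V$;*

*(c) if $\alpha\le\varepsilon/2$, at most $6\alpha n$ objects outside $V$ are $\varepsilon$-covered.*

PROOF. Put $k_i=\alpha^iD$ and $\Delta_i=\alpha^{-i-1}D$. Let $G_i$ be induced by the objects with $d_v\le\Delta_i$. Obtain $V_i$ from $G_i$ by repeatedly deleting an object of current degree below $\lfloor k_i\rfloor$. The result does not depend on the order of deletion, and the sets $V_i$ increase with $i$. Choose $1\le i\le\lceil1/\alpha\rceil$ with $|V_{i+1}\setminus V_i|\le\alpha n$, and return $V_i,k_i,\Delta_i$. This gives (a).

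At most $nD^2/\Delta=\alpha nk$ edges lie outside $G_i$. Prune $G_i$ first with threshold $\lfloor k_{i+1}\rfloor$. This removes at most $\alpha nk$ edges and leaves a subset of $V_{i+1}$. Pruning further to $V_i$ removes at most $\alpha n$ objects, each with at most $k$ edges. This gives (b).

If $k<1$, only objects of degree above $\Delta$ are missing, and there are at most $nD^2/\Delta^2\le\alpha n$ of them. If $k\ge1$, a covered object has $d_v\ge2k-1\ge k$, so (c) follows from (b). □

### 2.4 Sieve Strategy

**The Sieve:** Fix $\delta\in(0,1/4]$ and a large constant $K\ge\delta^{-2}$. Put
$$J=\max\{0,\lfloor\log_2(k/K)\rfloor\},\qquad w=2^{-J},\qquad t_i=2^iw.$$
Then $wk<2K$, and $wk\ge K$ whenever $J\ge1$. The interval $[0,w]$ is our window.

Each $v\in V$ fixes $\lfloor k\rfloor$ of its neighbors in $V$ as its *references*. It also draws an independent *layer* $\ell(v)\ge0$, equal to $i$ with probability $\frac14(\frac34)^i$. Put $\mu_i=\frac14(\frac34)^ikt_i$ and
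$$\xi_{uv}=\big(\mathbf 1\{u\text{ wins the first vote on }uv\}-q\big)/\gamma .$$
Given the positions, $\xi_{uv}$ has mean $\mathbf 1\{x_u<x_v\}$.

For the analysis, we allow a set $X\subseteq V$ to be barred from serving as references. Set $S_i^X=V$ for $i\ge J$. For $i=J-1,\dots,0$, say that $v\in V$ *passes test $i$* if $\sum_u\xi_{uv}\le\mu_i$. The sum is over the references $u$ of $v$ with $\ell(u)=i$ and $u\in S_{i+1}^X\setminus X$. Let $S_i^X$ consist of the members of $S_{i+1}^X$ that pass. Passing is meant to indicate that $x_v\le t_i$.

**LEMMA 5. (Sieve)** *For $K$ large enough in terms of $\delta$ and $p$, the following holds. Let $i<J$, $v\in X$, $|X|\le i+3$ and $|t-t_i|\ge\delta t_i$. Given $x_v=t$, test $i$ gives the wrong indication for $v$ with probability at most $e_i=\delta(\delta/100)^i$.*

PROOF. We use downward induction on $i$. Consider the unbarred references $u$ of $v$ in layer $i$. Call $u$ a *mistake* if $x_u\le\frac32t_i$ and $u\notin S_{i+1}^X$, or if $x_u>3t_i$ and $u\in S_{i+1}^X$.

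When $\ell(u)=i$, barring $u$ changes no test above $i$. Those tests of $u$ involve neither $x_v$ nor any vote at $v$. So the induction hypothesis applies with $X\cup\{u\}$. For the second kind of mistake we use test $j$ when $x_u\in(\frac32t_j,3t_j]$. The expected number of mistakes is at most
$$3\mu_i\sum_{j>i}2^{j-i}e_j\le\delta\mu_ie_i/6 .$$
Except with probability $e_i/2$, there are therefore at most $\delta\mu_i/3$ mistakes.

Let $N(s)$ count the unbarred layer-$i$ references with position below $s$. Since $|X|\le\log_2k+3$ and $k\ge K$, at least $(1-\delta/10)k$ references are unbarred. By Chernoff bounds, except with probability $3\exp(-\Omega(\delta^2\mu_i))$,
$$N((1-\delta)t_i)\le(1-\tfrac23\delta)\mu_i,\qquad N((1+\delta)t_i)\ge(1+\tfrac23\delta)\mu_i,\qquad N(3t_i)\le4\mu_i .$$

Condition on all positions, all layers and all votes not at $v$. On the events above, the sum in the test has at most $5\mu_i$ independent terms. Its mean lies on the correct side of $\mu_i$ by at least $\delta\mu_i/3$. By Hoeffding's inequality, the test errs with probability $\exp(-\Omega(\delta^2\gamma^2\mu_i))$.

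Finally, $\mu_i\ge\frac K4(\frac32)^i$. For large $K$, the exponential terms total at most $e_i/2$ for every $i$. □

Summing over tests gives the following, for $v\in X$, $|X|\le3$ and every $i\ge0$:
$$P_{v,t}(v\notin S_i^X)\le2e_i\qquad\text{if }t\le(1-\delta)t_i, \tag{2}$$
$$P(v\in S_i^X)\le(1+\delta)\Big(t_i+\sum_{j\ge i}t_je_j\Big)\le(1+3\delta)t_i. \tag{3}$$

**The Shortlist:** Fix a constant $L\ge1$. An object of $V$ is a *pilot* if its layer is at least $L$, which has probability $\eta=(3/4)^L$. The *shortlist* $C$ consists of the non-pilots in $S_L^\emptyset$. It depends only on the layers and on votes that involve a pilot. Barring non-pilots does not change it.

For a set $X$ of $s\in\{1,2,3\}$ objects, apply Lemma 5 to the member with the largest position. This gives
$$P(X\subseteq C)\le(2t_L)^s+\sum_{j\ge L}(4t_j)^se_j\le16\,t_L^s. \tag{4}$$
Since $2e_L\le\eta$, (2) also gives $P_{v,0}(v\notin C)\le2\eta$ for $v\in V$.

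**Types:** Fix a constant $r\ge L$. The *ball* of $v\in C$ is the union of the paths of length at most $r$ from $v$ in $G[C]$. Mark each object in it with its layer. Mark each edge with its votes in $Y$, and with whether each endpoint is a reference of the other. The *type* $\sigma_v$ is the isomorphism class of this marked ball, rooted at $v$.

For a type $\sigma$ that can occur, define
$$\omega_0(\sigma)=P(M\in C,\ \sigma_M=\sigma),\qquad\omega(\sigma)=\frac1n\sum_vP(v\in C,\ \sigma_v=\sigma),\qquad\hat a(\sigma)=\frac{\omega_0(\sigma)}{\omega(\sigma)}.$$
Thus $\hat a(\sigma)/n$ is the chance that an object of type $\sigma$ is the maximum. Since the design and $p$ are known, we can estimate it by simulation.

> **Strategy 1** Sieve
>
> **Require:** design, votes $W$, accuracy $p$, tolerance $\varepsilon$
> **Ensure:** estimate $\hat\nu$
>
> 1. Cap the votes and compute the core $V$.
> 2. Draw layers and compute $C$. Find the types whose balls have at most a constant number $N$ of objects.
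> 3. Repeat Step 2 on a constant number of simulated rankings and votes, and estimate $\omega_0$ and $\omega$. Discard types whose estimated $\omega_0$ is too small.
> 4. For each covered $v\in C$ of a retained type, let $\hat\nu_v$ be the estimate of $\hat a(\sigma_v)/n$. Set all other entries to zero.
> 5. If the entries sum to more than 1, normalize them.

### 2.5 Analysis

We compare the types with an observer who sees $Y$ and is also told the set $A=\{u:x_u\le w\}$. This observer's likelihood ratio is
$$a_v=\frac{P_{v,0}(Y,A)}{P(Y,A)},\qquad\text{and}\qquad E[a_v\mid Y,\ell]=nP(M=v\mid Y).$$

**LEMMA 6. (Types Suffice)** *For every $B$ and $\zeta>0$, the constants $\delta,K,\alpha,L,r$ can be chosen, with $\delta,\alpha,\eta\le\zeta$, so that on every design*
$$\frac1nE\sum_{v\in C}|a_v-\hat a(\sigma_v)|\le\zeta .$$

PROOF. Put $\beta=B\log(p/q)$ and $\kappa=2K\Lambda$. Then $w\Delta\le\kappa$, and $\kappa$ does not depend on $L$ or $r$. Let
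$$g_v=\mathbf 1\{v\in C\}\log\frac{a_v}{\hat a(\sigma_v)},\qquad\mathcal K=\frac1n\sum_{v\in V}E_{v,0}\,g_v .$$
On pairs $(v,\text{outcome})$ with $v\in C$, weighted by $P/n$, the variable $\hat a(\sigma_v)$ is the conditional mean of $a_v$ given the type. The measures with densities $a_v$ and $\hat a(\sigma_v)$ thus have the same mass, at most 1, and $\mathcal K$ is their divergence. By Pinsker's inequality it suffices to show $\mathcal K\le\zeta^2/2$. By Jensen's inequality, $\mathcal K$ does not increase with $r$.

Let $Q_{v,t}$ be the same as $P_{v,t}$, except that the votes between $v$ and pilots are drawn as if $x_v=0$. For $t\le w$, the expected number of pilot neighbors of $v$ with position below $t$ is at most $\eta\kappa$. Writing $Z=dQ_{v,t}/dP_{v,t}$, we get
$$\mathrm{TV}(Q_{v,t},P_{v,t})\le\eta\kappa,\qquad E_{Q_{v,t}}|\log Z|\le\beta\eta\kappa,\qquad Q_{v,t}(v\in C)=P_{v,0}(v\in C)\ge1-2\eta. \tag{5}$$
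Define
$$\Phi(t)=\frac1n\sum_{v\in V}E_{Q_{v,t}}\,g_v\qquad(0\le t\le w),$$
so that $\Phi(0)=\mathcal K$.

**Step 1: The average of $\Phi$ is at most a small number.** Put $c_0=1$ and $c_j=\delta2^{-j}$ for $j\ge1$, and define
$$\varphi_v=\mathbf 1\{v\in C\}\sum_{j=0}^L\frac{c_j}{t_j}\,\mathbf 1\{v\in S_j^{\{v\}}\}.$$
Tests below $L$ use only references in $C$, and they recurse to depth at most $L\le r$. Hence $\varphi_v$ is a function of $\sigma_v$ on $\{v\in C\}$. By (3), $E\varphi_v\le(1+\delta)(1+3\delta)\le1+5\delta$.

On $\{v\in C\}$, the inequality $\log z\le z-1$ gives
$$g_v\le\Big(\frac{a_v}{\hat a(\sigma_v)}\cdot\frac{w\varphi_v}{Z}-1\Big)+\log Z-\log(w\varphi_v).$$
Integrate over $\{v\in C\}$ under $Q_{v,t}$, average over $t\in[0,w]$, sum over $v\in V$, and divide by $n$. We bound the three resulting terms.

For the first term, extending the range of $t$ to $[0,1]$ gives
$$\sum_v\int_0^wE_{v,t}\Big[\frac{a_v\varphi_v}{\hat a(\sigma_v)}\Big]dt\le\sum_vE\Big[\frac{a_v\varphi_v}{\hat a(\sigma_v)}\Big]=\sum_vE\varphi_v\le(1+5\delta)|V|.$$
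By (5), the first term is at most $5\delta+2\eta$, and the second is at most $\beta\eta\kappa$.

For the third, let $j$ be the least index with $v\in S_j^{\{v\}}$. On $\{v\in C\}$,
$$-\log(w\varphi_v)\le\mathbf 1\{j\ge1\}\log(4^j/\delta)\le\log(4^L/\delta).$$
Under $P_{v,t}$ with $t$ uniform in $[0,w]$, (2) gives $P(j\ge1)\le3\delta$ and $P(j>i)\le2e_i$ for $i\ge1$. So $Ej\le4\delta$. Passing to $Q_{v,t}$ by (5) and adding the three bounds, we obtain
$$\frac1w\int_0^w\Phi(t)\,dt\le11\delta+3\delta\log\frac1\delta+\eta\Big(2+\beta\kappa+\kappa\log\frac{4^L}\delta\Big). \tag{6}$$

**Step 2: The effect of one crossing.** Fix $v\in V$ and a neighbor $u$. Let $y$ denote the votes of $Y$ on $vu$, and let $Y^-$ denote the rest. Let $\lambda^+(y)$ be the probability of $y$ when $v$ is better, and $\lambda^-(y)$ its probability when $u$ is better. Their ratio lies in $[e^{-\beta},e^\beta]$. For $\rho\in[0,1]$, put
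$$\lambda_\rho=\rho\lambda^++(1-\rho)\lambda^-,\qquad\psi(\rho)=\sum_y\big(\lambda^-(y)-\lambda^+(y)\big)\log\lambda_\rho(y).$$
Reversing all the votes in $y$ exchanges $\lambda^+$ and $\lambda^-$. From this and the ratio bound,
$$\psi(1-\rho)=-\psi(\rho),\qquad|\psi|\le\beta,\qquad|\psi'|\le2e^\beta. \tag{7}$$

Write $g_v(y)$ for the value of $g_v$ when the votes on $vu$ are set to $y$, and define
$$T_{vu}=\mathbf 1\{u\text{ is not a pilot}\}\sum_y\big(\lambda^-(y)-\lambda^+(y)\big)g_v(y).$$
Given the layers and all other positions, $A$ is constant for $t\in[0,w]$. The mean of $g_v$ under $Q_{v,t}$ is then a step function of $t$, with jumps at the positions of the non-pilot neighbors. Hence
$$\Phi(t)-\Phi(0)=\frac1n\sum_{v\in V}\sum_{u\sim v}\int_0^tE_{Q_{v,s}}[T_{vu}\mid x_u=s]\,ds. \tag{8}$$

The term $T_{vu}$ vanishes if $u$ or $v$ is a pilot. Otherwise $C$ does not depend on $y$, and $T_{vu}$ vanishes unless $v\in C$.

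Let $\rho^*_{vu}=P(x_v<x_u\mid Y^-,A)$. Under $P_{v,0}$, the votes $y$ have law $\lambda^+$ independently of everything else. As a function of $y$, therefore,
$$a_v\ \propto\ \lambda^+(y)/\lambda_{\rho^*_{vu}}(y). \tag{9}$$
If $u\notin C$, then $\sigma_v$ does not depend on $y$, and (9) gives $|T_{vu}|\le2\beta$.

Now suppose $u,v\in C$. Let $\Pi$ be the probability measure on triples $(v,u,\text{outcome})$ with $u\sim v$ and $u,v\in C$, weighted in proportion to $P$. If there are no such triples, this case does not arise. Let $\tau_{vu}$ be the type of $v$ with $u$ distinguished and the outcomes on $vu$ erased, keeping their number. Put $\rho_{vu}=\Pi(x_v<x_u\mid\tau_{vu})$. We claim that, as a function of $y$,
$$\hat a(\sigma_v)\ \propto\ \lambda^+(y)/\lambda_{\rho_{vu}}(y). \tag{10}$$

To see this, let $F(\tau,y)$ be the sum, over ordered pairs $(v,u)$, of the $P$-probability of seeing $(\tau,y)$. Define $F_0(\tau,y)$ in the same way using $P_{v,0}$. The pair $(\tau,y)$ determines a type $\sigma$. Every root of type $\sigma$ has the same number of neighbors that produce $(\tau,y)$. This number cancels, giving $F_0(\tau,y)/F(\tau,y)=\hat a(\sigma)$. For fixed $\tau$, the numerator is proportional to $\lambda^+(y)$ and the denominator to $\lambda_{\rho_{vu}}(y)$. This proves (10).

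Combining (9) and (10),
$$T_{vu}=\psi(\rho_{vu})-\psi(\rho^*_{vu})\qquad\text{when }u,v\in C. \tag{11}$$
In particular, $|T_{vu}|\le2\beta$ in every case.

**Step 3: Crossings cancel.** We first make three changes to (8).

- Drop the pairs with $u\notin V$. By Lemma 4(b), this costs at most $2\beta w\cdot3\alpha k\le12\beta K\alpha$.
- Replace $Q_{v,s}(\cdot\mid x_u=s)$ by $P(\cdot\mid x_u=x_v=s)$. When $u$ is not a pilot, the two laws can be coupled except with probability $\eta\kappa$. There are at most $n\Delta$ ordered pairs, so this costs at most $4\beta\eta\kappa^2$.
- Drop the outcomes with $u\notin C$. By (2) with $X=\{u,v\}$, this costs at most $2\beta\eta\kappa$.

What remains is (11), integrated against a measure that is symmetric in $u$ and $v$. Since $\rho^*_{uv}=1-\rho^*_{vu}$, the terms $\psi(\rho^*_{vu})$ cancel exactly by (7).

For the other terms, let $\rho^{(j)}_{vu}$ be the $\Pi$-probability of $x_v<x_u$ given the isomorphism class of the union of the radius-$j$ balls of $v$ and $u$. Here both objects are distinguished and the outcomes on $vu$ are erased. Again $\rho^{(j)}_{uv}=1-\rho^{(j)}_{vu}$. So we may subtract $\psi(\rho^{(r)}_{vu})$ from each term without changing the sum. The remainder is at most
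$$\frac{2e^\beta}n\sum_{(v,u)}\int_0^wE[f_{vu}\mid x_u=x_v=s]\,ds,\qquad f_{vu}=\mathbf 1\{u,v\in C\}\,|\rho_{vu}-\rho^{(r)}_{vu}|. \tag{12}$$

Under $\Pi$, the sequence $\rho^{(j)}$ is a martingale in $[0,1]$. The information in $\tau_{vu}$ lies between that used for $\rho^{(r-1)}$ and that used for $\rho^{(r)}$. Therefore
$$E_\Pi f^2\le E_\Pi\big(\rho^{(r)}-\rho^{(r-1)}\big)^2 .$$
The right sides sum over $r$ to at most 1. For any integer $R\ge1$, some $r\in(L,L+R]$ thus has $E_\Pi f\le R^{-1/2}$. For this $r$, (4) gives
$$\frac1n\sum_{(v,u)}Ef_{vu}\le16\Delta t_L^2R^{-1/2}.$$

It remains to remove the conditioning in (12). The variable $f_{vu}\in[0,1]$ depends only on $\ell$ and $Y^-$. For $\theta\le1/2$, slide $x_v$ over a subinterval of $[0,1]$ of length $\theta/\Delta$ containing $s$. Lemma 1 gives
$$E[f_{vu}\mid x_u=x_v=s]\le\theta+\frac\Delta\theta\,E[f_{vu}\mid x_u=s].$$
Integrate over $s$ and use $\Delta t_L\le2^L\kappa$. For all $t\le w$, we obtain
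$$|\Phi(t)-\Phi(0)|\le12\beta K\alpha+\beta\eta(4\kappa^2+2\kappa)+2e^\beta\Big(\theta\kappa+\frac{16\cdot4^L\kappa^2}{\theta\sqrt R}\Big). \tag{13}$$

**Step 4: Choosing the constants.** The value $\mathcal K=\Phi(0)$ is at most the sum of the right sides of (6) and (13). Choose $\delta$ small, which fixes $K$. Choose $\alpha$ small, which fixes $\kappa$. Then choose $L$ large, noting that $L\eta\to0$. Finally choose $\theta$ small and $R$ large.

This gives $\mathcal K\le\zeta^2/2$ for some $r\le L+R$. By monotonicity it holds for $r=L+R$, which does not depend on the design. □

**LEMMA 7. (Small Balls)** *With these constants fixed, there is a constant $N$ such that, except with probability $\zeta$, either $M\notin C$ or the ball of $M$ has at most $N$ objects.*

PROOF. For a set $U\subseteq C$ determined by $Y$ and $\ell$, write $\|U\|=\Delta E|U|/n$. By (1) and concavity,
$$P(M\in U)\le\sqrt{8\|U\|}. \tag{14}$$
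Let $\deg$ denote degree in $G[C]$. Expand $(1+\deg v)^2=1+3\deg v+\deg v(\deg v-1)$. By (4) and $\Delta t_L\le2^L\kappa$, the quantity $\frac\Delta nE\sum_{v\in C}(1+\deg v)^2$ is at most a constant $c_*$.

Let $U_0$ be the set of objects with $\deg v>z$, so that $\|U_0\|\le c_*/z^2$. Let $U_{j+1}$ be $U_j$ together with its neighbors in $C$. By Cauchy–Schwarz, $\|U_{j+1}\|\le\sqrt{c_*\|U_j\|}$. Hence $\|U_r\|\to0$ as $z\to\infty$, uniformly over designs. Outside $U_r$, balls have at most $(z+1)^r$ objects. Apply (14) to $U_r$. □

PROOF OF THEOREM 2. Take $\zeta=\varepsilon/100$ and the constants from Lemmas 3, 6 and 7. The number of types with at most $N$ objects is bounded by a constant $T$. In Step 3 of Strategy 1, retain those whose estimated $\omega_0$ is at least $\zeta/T$.

*Simulation.* By (14), $\Delta\omega(\sigma)\ge\omega_0(\sigma)^2/8$. One simulation gives an unbiased estimate of $\Delta\omega(\sigma)$ that is at most $\Delta|C|/n$. By (4) and $\Delta\le\Lambda n$, its second moment is bounded by a constant. By Chebyshev's inequality, a constant number of simulations therefore ensures both of the following, except with probability $\zeta$:

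- every $\omega_0(\sigma)$ among these types is estimated within $\zeta/(2T)$;
- $\hat a(\sigma)$ is estimated within a factor $1\pm\zeta$ whenever $\omega_0(\sigma)\ge\zeta/(2T)$.

*Error.* Suppose both hold. On covered objects, compare the vector of Step 4 of Strategy 1 with $P(M=\cdot\mid Y)$. Lemma 6, after averaging over $A$ given $(Y,\ell)$, contributes $\zeta$. Covered objects outside $C$ contribute $6\alpha+2\eta\le8\zeta$. Large balls contribute $\zeta$, discarded types $2\zeta$, and estimation $\zeta$.

Normalization at most doubles this error. A failed simulation adds $2\zeta$, and capping adds $\zeta$. The total is at most $29\zeta\le\varepsilon$.

*Time.* Each reference is used in at most one test of each object, and $J|V|=O(m)$. So the sieve takes linear time. Each type is found in constant time by a search that stops on seeing more than $N$ objects. The simulations repeat this work a constant number of times. □

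## 3. NEXT VOTES PROBLEM

### 3.1 Maximum Likelihood

After seeing $W$, a strategy requests one batch of at most $b$ fresh votes, sees the answers, and names an object. Let $\mathrm{OPT}_b$ be the best possible success probability. It is attained by using ML both to select the votes and to judge them, which is the strategy called ML-ML in [6].

Call a design *$c$-dense* if $d_v\ge cn$ for every $v$. Uniform sampling of a fixed positive multiple of $\binom n2$ votes gives such a design, for some $c>0$, with probability tending to 1. In this section, constants may also depend on $c$.

**THEOREM 3. (Next Votes)** *For every $p\in(1/2,1)$ and $c,\varepsilon>0$ there is a randomized strategy that, on every $c$-dense design and for every budget $b$, runs in time $O_{\varepsilon,p,c}(n+m)$ and succeeds with probability at least $\mathrm{OPT}_b-\varepsilon$.*

Theorem 2 does not apply to the combined votes, because the new pairs depend on $W$. We must also rule out that a well-chosen comparison far down the ranking reveals much about the top.

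### 3.2 Which Votes Matter

Let $\mathrm{Top}_s$ be the ordered list of the best $s$ objects, and $\mathrm{Tail}_s$ the ordered list of the others. Call two variables *$\zeta$-independent* if resampling them independently given $W$ changes their joint law with $W$ by at most $\zeta$ in total variation.

**LEMMA 8.** *For every $s\ge1$ and $\zeta>0$, all sufficiently large constants $s'$ satisfy the following on every $c$-dense design.*

*(a) Some set $X$, determined by $W$ and independent coins, satisfies $\mathrm{Top}_s\subseteq X\subseteq\mathrm{Top}_{s'}$ with probability at least $1-\zeta$.*

*(b) $\mathrm{Top}_s$ and $\mathrm{Tail}_{s'}$ are $\zeta$-independent.*

PROOF. Both claims are trivial when $n\le s'$, so we may assume that $n$ exceeds any given constant.

(a) Lemma 5 uses only the lower bound on degrees. Run the sieve with $V=O$, $k=cn$ and $\delta=1/4$, so that $K/c\le nw<2K/c$. Put $X=\{v:v\in S_i^{\{v\}}\}$. Count the objects outside $X$ with position at most $t_i/2$, and those inside $X$ with position above $2t_i$. By Lemma 5, the expected count is $O(nw\,200^{-i})$.

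For a large constant $i$, except with probability $\zeta/2$, this count is zero and at least $s$ objects have position at most $t_i/2$. For large $s'$, except with probability $\zeta/2$, at most $s'$ objects have position at most $2t_i$.

(b) First let $s=1$. We may assume $\zeta\le c/2$. Use the constants of Lemmas 3 and 6. All objects are $c$-covered, so $P(M\notin C)\le8\zeta$. Bayes' rule gives
$$\frac{a_v}n=\frac{|A|}{nw}\,P(M=v\mid Y,A).$$
Either $w=1$ or $nw\ge K\ge\zeta^{-2}$. In both cases $E\big|\,|A|/(nw)-1\big|\le\zeta$, and so $P(A=\emptyset)\le\zeta$. By Lemma 6, $P(M=\cdot\mid Y,A)$ is within $O(\zeta)$, in mean $\ell_1$ distance, of a vector depending only on $Y$ and $\ell$.

Let $\Gamma$ be the ordered list of the objects outside $A$. Given $\Gamma$, with $A\ne\emptyset$, the order on $A$ is uniform, and only votes inside $A$ bear on $M$. Apply Lemma 3 to the design restricted to $A$. It shows that $P(M=\cdot\mid W,\Gamma)$ is within $O(\zeta)$ of $P(M=\cdot\mid Y,A)$, and hence of a vector depending only on $W$ and $\ell$. It is therefore within $O(\zeta)$ of its own conditional mean, $P(M=\cdot\mid W)$.

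Thus $M$ and $\Gamma$ are $O(\zeta)$-independent. Since $k\ge D/\Lambda\ge cn/\Lambda$, the mean $nw$ of $|A|$ is bounded by a constant. Unless $|A|>s'$, the list $\Gamma$ determines $\mathrm{Tail}_{s'}$. Taking $s'$ large and rescaling $\zeta$ proves the case $s=1$.

For general $s$, reveal the top objects one at a time. Given $\mathrm{Top}_i$ with $i<s$, the remaining objects follow the model on a $(c/2)$-dense design, and the deleted votes are irrelevant. Apply the case $s=1$ with error $\zeta/s$ at each step, and add the errors. □

### 3.3 Selection of Additional Votes

PROOF OF THEOREM 3. We obtain a loss of $O(\varepsilon)$ and then rescale. We may assume that $n$ exceeds a constant. Otherwise we can enumerate all rankings and use the same strategies below with exact probabilities.

**Short lists.** By Lemma 8(a), a constant number of the largest entries of $\nu$ carry expected mass at least $1-\varepsilon$. All objects are $c$-covered. So Theorem 2, followed by truncation, gives a vector of constant support within $O(\varepsilon)$ of $\nu$ in mean $\ell_1$ distance.

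The same holds for the posterior of $\mathrm{Top}_s$, for any constant $s$. For each retained prefix, delete its objects, run this procedure with accuracy $\varepsilon/s$, and multiply the resulting weights. Given the true prefix, the remaining votes follow the model on a $(c/2)$-dense design. Every computed vector has mass at most 1, so the errors add. The number of calls is constant.

**Large budgets.** The support found for $\nu$ contains $M$ with probability $1-O(\varepsilon)$. A round robin on this support, with each pair repeated a large constant number of times, finds its best member with probability $1-\varepsilon$. It uses at most a constant number $b_0$ of votes. This settles the case $b\ge b_0$.

**Small budgets.** Let $b<b_0$. Say that a strategy *succeeds within $s$* if it names $M$ and every object it queries lies in $\mathrm{Top}_s$. We claim that, for a constant $s$, some strategy succeeds within $s$ with probability at least $\mathrm{OPT}_b-3\varepsilon$.

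Let $h=\lceil2b_0/\varepsilon\rceil$. Using the two parts of Lemma 8 alternately, choose constants $1=s_0\le s_0'\le s_1\le\dots\le s_h'$ and sets $X_0,\dots,X_h$ such that:

- with probability at least $1-\varepsilon$, we have $\mathrm{Top}_{s_i}\subseteq X_i\subseteq\mathrm{Top}_{s_i'}$ for all $i$;
- $\mathrm{Top}_{s_i'}$ and $\mathrm{Tail}_{s_{i+1}}$ are $\varepsilon$-independent for each $i<h$.

An optimal batch touches at most $2b$ objects. When the inclusions hold, the sets $X_{i+1}\setminus X_i$ are disjoint. So for some fixed $i$, with probability at least $1-2\varepsilon$, the inclusions hold and the batch avoids $X_{i+1}\setminus X_i$.

On this event, every requested pair not contained in $X_i$ has an endpoint in $\mathrm{Tail}_{s_{i+1}}$, and that list determines its true order. A strategy that knew the list could request only the pairs inside $X_i$ and simulate the other answers. It would succeed within $s_i'$ with probability at least $\mathrm{OPT}_b-2\varepsilon$.

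This success event depends only on $W$, the two lists $\mathrm{Top}_{s_i'}$ and $\mathrm{Tail}_{s_{i+1}}$, and independent randomness. Replacing the true tail by an independent sample from its posterior therefore loses at most $\varepsilon$. The result is a legitimate, though inefficient, strategy. This proves the claim with $s=s_h'$.

Finally, fix a batch and a rule for naming an object from the answers. Its probability of succeeding within $s$, given $W$, is the posterior mean of a known $[0,1]$-valued function of $\mathrm{Top}_s$. We maximize this mean under our approximate posterior. Only the constantly many objects in its support need be considered, and $b<b_0$, so exhaustive search takes constant time. The approximation loses a further $O(\varepsilon)$. □

## 4. RELATED WORK

The idea of electing the most probable winner goes back to Young [15]. The two problems studied here are due to Guo et al. [6]. The closest algorithmic result that we know is by Procaccia, Reddi and Shah [13]. They prove NP-Hardness, and show for complete designs that an optimal choice maximizes the number of wins when $p$ is close enough to $1/2$, depending on the instance size. Theorem 1 gives an additive, average-case guarantee for every fixed $p\in(1/2,1)$ and every design.

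Much of the ranking literature has a different objective. Kenyon-Mathieu and Schudy [7] approximate feedback arc set in tournaments, and Makarychev et al. [8] study semi-random instances on general graphs. Braverman and Mossel [2] compute the most likely ranking from a complete noisy tournament with high probability. The top of that ranking need not be the most likely winner [6, 15]. Other work gives statistical rates for ranking or top-set recovery [10, 12, 14], or bounds the number of adaptive comparisons [5]. These results do not give the optimal success probability on a prescribed design.

Cantwell and Moore [3] use continuous positions to derive belief propagation for this posterior, and support its accuracy by the cavity method and experiments. Fan, Wee and Yang [4] prove that posteriors of one-dimensional planted matchings can be approximated locally after a global sort. Our shortlist followed by local inference has a similar outline, with a different proof.

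Several tools are borrowed. The sieve is related to the Iterative heuristic of [6] and the multistage algorithm of [10]. Encoding an acyclic orientation by its outdegrees is classical; see [9]. Differentiating entropy along a revealing process follows area arguments in coding theory [11]. The cancellation between the two ends of an edge is a finite form of mass transport [1].

## 5. CONCLUSION

For votes scheduled in advance and drawn from the model, the NP-Hardness of the Judgment Problem creates no fixed gap in accuracy. Linear time comes within any constant of ML on every design. On dense designs the same is true of the Next Votes Problem.

Three questions remain. Can the dependence on $1/\varepsilon$ be made polynomial? Can the whole posterior of the maximum be approximated when degrees are very uneven? And can next votes be chosen near-optimally when the initial design is sparse and the budget is large?
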